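# The Cost of Synchronization in Algorithm Hedging for Linear and Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithm hedging runs several variants of a first-order method on one linear program (LP) or quadratic program (QP). The variants can be *synchronized*: at regular checks, they all continue from the iterate with the smallest fixed-point residual. We ask whether a synchronized ensemble inherits the worst-case rate of its best member, and we show that it does not. When Halpern iteration is paired with the plain relaxed iteration, the worst-case residual after $k$ iterations is $\Theta(1/\sqrt k)$ instead of $\Theta(1/k)$. A QP with three variables attains this rate, and for every residual-based restart rule there are LPs on which the pair is quadratically slower than Halpern iteration alone. Larger ensembles can do worse. The method that minimizes the residual exactly over the span of all past residuals has no dimension-free rate, even on strongly convex QPs, and its rate is $\Theta(1/\log k)$ when its iterates stay bounded. Both effects disappear if the Halpern member only copies iterates that are better by a fixed relative margin.

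## 1 Introduction

We study first-order methods for the problem

$$
\begin{array}{ll}\text{minimize} & (1/2)x^TPx+q^Tx\\ \text{subject to} & Ax\in\mathcal C,\quad x\in\mathcal X,\end{array}\tag{QP}
$$

with $P\succeq0$ and boxes $\mathcal C$ and $\mathcal X$. The case $P=0$ is an LP. Several GPU solvers treat (QP) as a fixed-point problem and apply restarted Halpern iteration [6, 12].

Baicev, Park, McInerney, and Stellato [1] run an ensemble of variants of such a method as one batch, which they call *algorithm hedging*. Variants that do not communicate keep their individual guarantees. Two of the variants in [1], however, form a *synced pair*. One runs Halpern iteration, the other runs the plain iteration, and every $K$ iterations the one with the larger residual is overwritten by the other. This design raises three questions.

**The synced pair.** The rationale given in [1, Section 4.3] is that the plain member exploits local strong convexity and the Halpern member provides the worst-case rate. The analysis in [1] covers Halpern iteration on its own. Does its rate survive synchronization?

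**Larger ensembles.** A wider batch offers more candidates at each check. The limiting case picks the point of smallest residual among all those that a span-respecting method can reach in one step. For affine operators this is GMRES [16], which is at least as fast as Halpern iteration. What is its rate once there are inequality constraints?

**The selection rule.** If the smallest residual is the wrong criterion, which rule lets the variants share progress safely?

We answer these questions as follows. Table 1 lists the resulting rates.

- *Synchronization squares the complexity of the pair.* Its worst-case rate is $\Theta(1/\sqrt k)$. With sharpness constant $\eta$ and the adaptive restarts analyzed in [1], reducing the residual by a constant factor takes $\Theta(\eta^{-2})$ iterations in the worst case, against $O(\eta^{-1})$ for the Halpern member alone. No restart rule based on residuals and iteration counts recovers the rate $O(1/k)$.

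- *The complete ensemble has no rate.* For every $N$, we construct a strongly convex QP on which exact residual minimization over the span keeps the residual above $1/20$ for $N$ iterations. Halpern iteration gets below $1/20$ on the same QP in $340$ iterations. For bounded iterates, we prove matching bounds of order $1/\log k$.

- *A margin restores acceleration.* If the Halpern member only copies iterates that improve its residual by a factor $1-\gamma$, its rate is $O(1/(\gamma k))$.

*Table 1: Worst-case residual after $k$ iterations without restarts. Here $D$ is the initial distance to the fixed-point set.*

| Method | Residual | Source |
|---|---|---|
| Halpern iteration | $D/(k+1)$ | [10] |
| Synced pair, fixed $K\ge2$ and relaxation $\alpha\in[1,2]$ | $\Theta(D/\sqrt k)$ | Theorems 3.1 and 3.2 |
| Complete ensemble | $\Theta(D)$ | Theorem 4.1(a) |
| Complete ensemble, all iterates within distance $\Delta$ of the fixed-point set | $\Theta(\Delta/\log k)$ | Theorems 4.1(b) and 4.2 |
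| Synchronization with margin $\gamma$ | $O(D/(\gamma k))$ | Theorem 5.1 |

These results contradict no theorem of [1], and they do not affect unsynchronized Halpern variants in the same batch. As in the analysis of [1], the step size is fixed throughout.

### 1.1 Related work

**Halpern iteration.** Lieder [10] proved the bound in the first row of Table 1, and Park and Ryu [14] showed that it is exactly optimal. Lu and Yang [12] obtained linear convergence with restarts. Our upper bounds in Sections 3 and 5 use the standard potential function for this iteration [3, 14], which also underlies the adaptive anchor weights of [7, 18]. Liu et al. [11] observe that the Halpern state can keep a component normal to an identified face. Such components drive our lower bound for LPs.

**Parallel runs.** Shehu [17, Theorem 3.25] runs two anchor schedules side by side and obtains the guarantees of both. The two runs do not exchange iterates. Renegar and Grimmer [15] let parallel copies of a minimization method pass on iterates that lower the objective by a prescribed amount.

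**Greedy selection.** Selection by objective value is compatible with acceleration. Examples are monotone FISTA [2] and exact minimization over the span of past gradients, which is worst-case optimal for smooth convex functions [4]. Theorem 4.1 shows that the latter method loses every rate when the gradient norm replaces the objective. Nonlinear GMRES [20] and Anderson acceleration minimize a linearized residual; see [8, 9] for recent analyses. We know of no earlier dimension-free analysis of exact residual minimization over the span for nonlinear nonexpansive operators.

**Safeguards.** Giselsson, Fält, and Boyd [5] accept a candidate if its residual is at most $1-\epsilon$ times that of a plain step, and SuperMann [19] uses related tests. The test in Section 5 is that of [5], with a Halpern step as the reference. We add that it preserves the accelerated rate, and that this fails at margin zero.

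**Outline.** Section 2 defines the operator and the synced pair. Section 3 analyzes the pair, Section 4 the complete ensemble, and Section 5 the rule with a margin. Section 6 concludes. The appendices construct the hard instances.

## 2 Synchronized ensembles

### 2.1 The operator

Let $F$ be the step of linear-system-free ADMM [1, Section 2]. It acts on states $s=(x,v)$ and has a step size $\rho>0$ and a diagonal preconditioner $R\succ0$ such that $W=R-P-\rho A^TA\succeq0$. All our examples have $\rho=1$ and $\mathcal C=\{b\}$, in which case

$$
Fs=(\tilde x,\ v+A\tilde x-b),\qquad \tilde x=\Pi_{\mathcal X}\Big(R^{-1}\big(Wx-q-A^T(v-2b)\big)\Big).\tag{1}
$$

The *default preconditioner* is $R=\mathbf{diag}(\sum_j|P_{ij}|)+\rho\lambda_AI$, where we take $\lambda_A>\lambda_{\max}(A^TA)$.

Norms and inner products of states refer to the metric $\mathbf{diag}(W,\rho I)$. If $W$ is singular, we identify states at distance zero. We write

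$$
g(s)=s-Fs,\qquad \omega(s)=\|g(s)\|,\qquad T_a=I-ag,\qquad T=T_2,
$$

and we call $\omega$ the *residual*. The operator $F$ is firmly nonexpansive [1, Section 3.1], which means that

$$
\langle g(s)-g(s'),\,s-s'\rangle\ge\|g(s)-g(s')\|^2\quad\text{for all }s,s'.\tag{2}
$$

Our upper bounds use only (2) and that the fixed-point set $\mathcal S^\star$ is nonempty.

By (2), the map $g$ is $1$-Lipschitz and $T_a$ is nonexpansive for $a\in(0,2]$. Expanding squares also gives, for $s^\star\in\mathcal S^\star$,

$$
\|T_as-s^\star\|^2\le\|s-s^\star\|^2-a(2-a)\,\omega(s)^2,\tag{3}
$$

$$
\omega(T_as)^2\le\omega(s)^2-\frac{2-a}{a}\,\|g(T_as)-g(s)\|^2.\tag{4}
$$

### 2.2 Halpern iteration

Fix an anchor $s^0$. Let $s^\star$ be a nearest fixed point, let $D=\|s^0-s^\star\|$, and let $\mathcal B_0$ be the ball of radius $D$ around $s^\star$. The Halpern update with counter $k$ and its potential are

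$$
H_k(s)=\frac{k+1}{k+2}\,Ts+\frac{1}{k+2}\,s^0,\qquad V_k(s)=(k+1)\big(k\,\omega(s)^2+\langle g(s),s-s^0\rangle\big).
$$

The maps $H_k$ and $T_a$ send $\mathcal B_0$ into itself, and $\omega\le D$ on $\mathcal B_0$. The next lemma is known [3, 14]. We include the proof because we apply it at points that are not Halpern iterates.

**Lemma 2.1 (Halpern potential).** *For every $s$ and every $k\ge0$,*

(a) $V_{k+1}(H_k(s))\le V_k(s)$;

(b) $V_k(s)\ge(k+1)^2\omega(s)^2-(k+1)D\,\omega(s)$.

*Proof.* Let $s^+=H_k(s)$. Then

$$
(k+1)(s^+-s)=s^0-s^+-2(k+1)g(s),\qquad (k+2)(s^+-s)=s^0-s-2(k+1)g(s).
$$

Take the inner product of the first identity with $(k+2)g(s^+)$ and of the second with $(k+1)g(s)$, and subtract. With $e=g(s^+)-g(s)$, the result is

$$
V_k(s)-V_{k+1}(s^+)=(k+1)(k+2)\big(\langle e,s^+-s\rangle-\|e\|^2\big),
$$

which is nonnegative by (2). Part (b) follows from $\langle g(s),s-s^\star\rangle\ge\omega(s)^2$ and the Cauchy–Schwarz inequality. ∎

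Since $V_0(s^0)=0$, the Halpern iterates satisfy $\omega(s^k)\le D/(k+1)$.

### 2.3 The synced pair and restarts

Fix a relaxation parameter $\alpha\in(0,2]$ and a check interval $K$. From the common iterate $s^k$, where $k$ is a multiple of $K$, the two members compute

$$
s_{\mathrm H}=H_{k+K-1}\circ\cdots\circ H_k(s^k),\qquad s_{\mathrm P}=T_\alpha^Ks^k.
$$

The point with the smaller residual *wins* the check and becomes $s^{k+K}$. Ties go to $s_{\mathrm P}$. Between two checks, $s^j$ denotes the iterate of the member that wins the later one. The values in [1] are $K=100$, with $\alpha=1.8$ on LPs and $\alpha=2$ on QPs.

A *restart* at a check makes $Fs^k$ the new iterate and anchor, and resets the counter. The *default rule* [1, Section 5.2] restarts in three cases:

- *sufficient decay:* $\omega(s^k)\le\beta\,\omega(s^0)$, with $\beta=0.2$;
- *necessary decay:* $\omega(s^k)\le0.8\,\omega(s^0)$, and the residual has grown since the previous check;
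- *long inner loop:* $k+1$ is at least a fraction, $0.2$ or $0.5$, of the total iteration count.

The convergence theorem of [1] covers the first of these cases. By (4), the second never occurs for the pair.

We say that the residual is *$\eta$-sharp* if $\omega(s)\ge\eta\,\mathbf{dist}(s,\mathcal S^\star)$ on the ball $\mathcal B_0$ of the first anchor. Halpern iteration then achieves sufficient decay within $K+1/(\beta\eta)$ iterations of each restart.

## 3 Convergence analysis of the synced pair

We first bound the residual of the pair from above. We then show that the bound is attained, and that other restart rules do not recover the accelerated rate.

### 3.1 Upper bound

**Theorem 3.1 (Rate of the synced pair).** *For every $K\ge1$ and $\alpha\in(0,2]$, the pair satisfies*

$$
\omega(s^k)\le\frac{C_\alpha D}{\sqrt{k+1}}
$$

*at every check, where $C_2^2=7$ and $C_\alpha^2=3+1/\alpha+\alpha/(2-\alpha)$ for $\alpha<2$. If the residual is $\eta$-sharp, the pair achieves sufficient decay within $K+C_\alpha^2/(\beta\eta)^2$ iterations of each restart.*

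*Proof.* By Lemma 2.1(b) and $\omega\le D$, it suffices to show that $V_k(s^k)\le(C_\alpha^2-1)(k+1)D^2$.

Suppose that $\alpha=2$. Let $e_l$ be the distance between the members at counter $l$. It is zero after a check, and nonexpansiveness gives $(l+2)e_{l+1}\le(l+1)e_l+2D$. At the next check, with counter $k$, we therefore have $(k+1)\|s_{\mathrm P}-s_{\mathrm H}\|\le2KD$. If the plain member wins, then

$$
V_k(s_{\mathrm P})-V_k(s_{\mathrm H})\le(k+1)\big(\langle g(s_{\mathrm P})-g(s_{\mathrm H}),s_{\mathrm P}-s^0\rangle+\langle g(s_{\mathrm H}),s_{\mathrm P}-s_{\mathrm H}\rangle\big)\le6KD^2.
$$

With Lemma 2.1(a), this gives $V_k(s^k)\le6kD^2$.

Suppose that $\alpha<2$, and define

$$
U_k(s)=V_k(s)+\frac{k+1}{\alpha}\big(\|s-s^\star\|^2-D^2\big).
$$

A Halpern update does not increase $U$, by Lemma 2.1(a) and the convexity of the squared norm. For a plain update $s^+=T_\alpha s$, set $e=g(s^+)-g(s)$. By (4),

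$$
\begin{aligned}
V_{k+1}(s^+)-V_k(s)&\le(2-\alpha)(k+1)\omega(s)^2+\langle g(s^+),s^+-s^0\rangle+(k+1)\langle e,s^+-s^0\rangle-\tfrac{2-\alpha}{\alpha}(k+1)^2\|e\|^2\\
&\le(2-\alpha)(k+1)\omega(s)^2+\big(2+\tfrac{\alpha}{2-\alpha}\big)D^2,
\end{aligned}
$$

where the last step uses $\|s^+-s^0\|\le2D$ and maximizes over $\|e\|$. By (3), the second term of $U$ decreases by at least $(2-\alpha)(k+1)\omega(s)^2$. Hence $U_k(s^k)\le k\big(2+\frac{\alpha}{2-\alpha}\big)D^2$. The claim follows from $V_k\le U_k+(k+1)D^2/\alpha$.

The last statement follows from $\omega(s^0)\ge\eta D$. ∎

For $\alpha=2$ the plain iteration need not converge, so the Halpern member does secure convergence of the pair. The next theorem shows that it does not secure its own rate.

### 3.2 Lower bound under sharpness

**Theorem 3.2 (Tightness on a QP with three variables).** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $\alpha\in[1,2]$, and $\beta\le1/4$. For every sufficiently small $\eta>0$, there are a QP with three variables and an initial iterate such that, with the default preconditioner, the residual is $\eta$-sharp and the pair satisfies*

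$$
\omega(s^k)>\omega(s^0)/4\qquad\text{for all }k\le\frac{c}{K\eta^2}.
$$

*In particular, neither decay condition triggers a restart during these iterations.*

The proof is in Appendix A.2. Since $\omega(s^0)\ge\eta D$, both bounds of Theorem 3.1 have the correct order for fixed $K$.

The QP consists of a slowly rotating block and a block that converges quickly once it leaves a bound. Let $r$ be the residual of the first block. At counter $k$, the pull toward the anchor lowers $r^2$ by $O(r^2/k)$. The same pull disturbs the second block and adds a term of order $D^2/k^2$ to the squared residual. Thus the Halpern member loses the checks until $k$ is of order $D^2/r^2$, and each lost check erases its progress on the first block.

### 3.3 Arbitrary restart rules

An early restart would remove the disturbance in this example. We now show that no restart rule of the usual kind works on all instances. We call a rule *residual-based* if it is a deterministic function of the iteration counts and of the residuals of the past anchors and winners. The default rule and every fixed schedule are residual-based.

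**Theorem 3.3 (No restart rule restores acceleration).** *Let $K\ge1$ and $\alpha\in(1,2]$. There are constants $c,C>0$, depending only on $K$ and $\alpha$, such that the following hold for every residual-based restart rule and all sufficiently large $n$, with the default preconditioner.*

(a) *There are an LP and an initial iterate for which the pair has residual at least $1/2$ during its first $cn^2$ iterations, while Halpern iteration with the default rule reaches residual $1/4$ within $Cn$ iterations.*

(b) *There are an LP and an initial iterate with $D\le Cn$ for which the pair has residual at least $1/2$ during its first $n^{4/3}$ iterations.*

The proof is in Appendix A.3. Part (b) excludes a bound $O(D/k)$ for the restarted pair. In these LPs, one more variable reaches its bound at each check. The anchor pulls the most recent arrivals off their bounds, so the Halpern member loses every check, however recently it has restarted.

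## 4 The complete ensemble

We now let the ensemble contain every span-respecting update, and we synchronize after each iteration. The *complete ensemble* is the method

$$
s^{k+1}\in\operatorname{argmin}\big\{\omega(s)\ \big|\ s\in s^0+\mathbf{span}\{g(s^0),\dots,g(s^k)\}\big\}.\tag{5}
$$

Each step is at least as good as any relaxed, Halpern, momentum, or Anderson step built from the same history.

**Theorem 4.1 (Stagnation of the complete ensemble).** *For every $N\ge1$, there is a QP with $I/4\preceq P\preceq I$, for which $\rho=1$ and $R=I$ give $W=0$, with the following properties.*

(a) *There is an initial iterate with $D\le17$ from which every run of (5) has $\omega(s^k)>1/20$ for all $k\le N$.*

(b) *There is an initial iterate with $D=O(\log(N+1))$ from which every run of (5) has $\omega(s^k)>1/20$ and $\|s^k-s^0\|\le2$ for all $k\le N$.*

*In both cases the minima in (5) are attained during these iterations.*

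The proof is in Appendix B. In case (a), Halpern iteration satisfies $\omega(s^{340})\le17/341<1/20$ for every $N$. Case (b) shows that keeping the iterates near the anchor still allows an exponential slowdown.

On this QP, the map $g$ is the gradient of a smooth convex function. The theorem therefore also applies to minimizing the gradient norm over the span of past gradients.

The logarithm in case (b) cannot be removed.

**Theorem 4.2 (Rate with bounded iterates).** *If a run of (5) satisfies $\mathbf{dist}(s^j,\mathcal S^\star)\le\Delta$ for all $j\le k$, then*

$$
\omega(s^k)\le\frac{12\,\Delta}{\log(k+2)}.
$$

*Proof.* We may assume that $\omega(s^k)>0$. Let $s$ be one of the iterates, and set $z=\Delta/\omega(s)\ge1$ and $\kappa=256^{-z}/36$. We claim that some point $s-tg(s)$ with $t\ge0$ has squared residual at most $(1-\kappa)\omega(s)^2$.

Suppose not, and rescale so that $u=g(s)$ has norm one. For integers $i\ge0$, define

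$$
g_i=g(s-iu/2),\qquad e_i=\|g_i-u\|,\qquad \pi_i=1-\langle g_i,u\rangle.
$$

Since $\|g_i\|^2=1-2\pi_i+e_i^2$, we have $2\pi_i<e_i^2+\kappa$. By (2), we also have $\pi_i\ge0$ and

$$
(e_{i+1}-e_i)^2\le\frac{\pi_{i+1}-\pi_i}{2}\le\frac{e_{i+1}^2+\kappa}{4}.
$$

Hence $e_{i+1}\le2e_i+\sqrt\kappa$, and so $e_i<2^i\sqrt\kappa$. For $i=\lceil4z\rceil$ this gives $e_i<1/3$. Let $\bar s$ be a fixed point nearest to $s$. Then (2) yields

$$
0\le\langle g_i,\ s-iu/2-\bar s\rangle<\frac43z-\frac23\cdot\frac i2\le0,
$$

a contradiction. This proves the claim.

The line $s^j-tg(s^j)$ lies in the search set of (5). The numbers $z_j=\Delta/\omega(s^j)$ therefore satisfy $z_{j+1}\ge z_j+256^{-z_j}/72$, which implies

$$
256^{z_{j+1}}\ge256^{z_j}+\frac{\log256}{72}\ge256^{z_j}+\frac1{13}.
$$

Thus $256^{z_k}\ge256+k/13\ge\sqrt{k+2}$, and the bound follows from $2\log256<12$. ∎

## 5 Synchronization with a margin

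In the examples above, the Halpern member gives up its progress for a tiny improvement of the residual. It is enough to forbid such exchanges.

**Theorem 5.1 (Safe synchronization).** *Fix $\gamma\in(0,1)$. Suppose that the Halpern member keeps its anchor and its counter $k$, and replaces its iterate $s_{\mathrm H}$ by a point $p$ only if*

(i) $p\in\mathcal B_0$ and $\omega(p)\le(1-\gamma)\,\omega(s_{\mathrm H})$, *or*

(ii) $V_k(p)\le0$.

*Then its residual at counter $k$ is at most $3D/(\gamma(k+1))$. If only test (ii) is used, its residual is at most $D/(k+1)$.*

*Proof.* Let $Z=3/\gamma$. We show that the iterate always satisfies $V_k\le(Z^2-Z)D^2$, which gives $(k+1)\omega\le ZD$ by Lemma 2.1(b).

The inequality holds at the anchor. Halpern updates preserve it by Lemma 2.1(a), and replacements of type (ii) satisfy it trivially. For a replacement of type (i),

$$
V_k(p)\le(k+1)^2\omega(p)^2+2D(k+1)\omega(p)\le\big((1-\gamma)Z^2+2Z\big)D^2=(Z^2-Z)D^2.
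$$

With test (ii) alone, the invariant is $V_k\le0$. ∎

Every point produced from the common anchor by relaxed steps and Halpern updates lies in $\mathcal B_0$. For the synced pair, test (i) therefore only inserts the factor $1-\gamma$ into one comparison. Under sharpness, sufficient decay then takes at most $K+3/(\gamma\beta\eta)$ iterations.

Test (ii) costs one more inner product and applies to arbitrary candidates, including those of the complete ensemble. Neither test restricts the other members, which may still copy the best iterate at every check.

## 6 Conclusion

Choosing the smallest residual at each check can make an ensemble much slower than its best member. The synced pair has rate $\Theta(1/\sqrt k)$. The complete ensemble has rate $\Theta(1/\log k)$ with bounded iterates, and no dimension-free rate otherwise. Any fixed positive margin restores the rate $O(1/k)$ for the pair, and a test on the Halpern potential does so for every ensemble.

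These are worst-case results with unoptimized constants, and we have not measured the effect on benchmark instances. One gap remains. With long-inner-loop restarts, we prove a quadratic slowdown relative to Halpern iteration, but our lower bound in terms of $D$ has exponent $4/3$. We do not know whether the exponent $2$ is attained in that setting.

## A Hard instances for the synced pair

Both constructions use $\rho=1$ and the default preconditioner with $\lambda_A=2$, and they have $\|A\|=1$. They consist of independent blocks, whose squared residuals add up.

### A.1 The slow block

For $n\ge2$, let $\sigma=\sqrt2/n$. The *slow block* has two free variables, zero cost, and the constraint

$$
\frac12\begin{bmatrix}1+\sigma&1-\sigma\\1-\sigma&1+\sigma\end{bmatrix}x=0.
$$

We start with $x$ and $v$ in the eigenspace of the eigenvalue $\sigma$, which is invariant, and treat them as scalars. Set $\zeta=\sqrt{2-\sigma^2}\,x+\mathrm iv$. By (1), the state has norm $|\zeta|$ and

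$$
T\zeta=e^{\mathrm i\varphi}\zeta,\qquad \sin(\varphi/2)=1/n,\qquad 0<\varphi\le\pi/n,
$$

as in [1, Appendix D.1]. The residual is $|\zeta|/n$. The map $T_a$ multiplies $\zeta$ by a number with argument in $[0,\varphi]$ and squared modulus $1-a(2-a)/n^2\ge1-1/n^2$. We start at $|\zeta|=n$, so $|\zeta|\le n$ throughout.

If $T$ is linear along the path of the Halpern member, unrolling the updates that lead to the check with counter $k$ gives

$$
(k+1)\,s_{\mathrm H}=(k-K+1)\,T^Ks^{k-K}+\sum_{j=0}^{K-1}T^js^0.\tag{6}
$$

**Lemma A.1.** *Let $r_{\mathrm H}$ and $r_{\mathrm P}$ be the residuals of the two members on the slow block at a check with counter $k$.*

(a) *If $k+1\le n^2$, then $|r_{\mathrm P}^2-r_{\mathrm H}^2|\le6K/(k+1)$.*

(b) *If the plain member has won all earlier checks since the last restart, then $r_{\mathrm P}^2-r_{\mathrm H}^2\le10Kk/n^2$.*

*Proof.* Let $\zeta$ be the common state at counter $k-K$, and let $r=|\zeta|/n$. Then $0\le r-r_{\mathrm P}\le K/n^2$, and (6) gives $|r_{\mathrm H}-r|\le2K/(k+1)$. All three residuals are at most one, which proves (a).

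In case (b), the arguments of $T^K\zeta$ and of each $T^j\zeta^0$ in (6) differ by at most $k\varphi$. Project (6) onto the direction of $T^K\zeta$, and use $\cos t\ge1-t^2/2$ and $|\zeta|\le|\zeta^0|\le n$. This gives

$$
(k+1)\,r_{\mathrm H}\ge(k+1)\,r-Kk^2\varphi^2/2.
$$

Hence $r_{\mathrm H}\ge r-5Kk/n^2$, and (b) follows from $r_{\mathrm P}\le r\le1$. ∎

### A.2 Proof of Theorem 3.2

We add to the slow block the *fast block*

$$
\text{minimize }x^2\quad\text{subject to }x=0,\quad x\ge-1.
$$

Here $R=4$ and $W=1$, so the metric on $u=(x,v)$ is Euclidean. By (1),

$$
Fu=(\tilde x,\ v+\tilde x),\qquad \tilde x=\max\{-1,\tau(u)\},\qquad \tau(u)=(x-v)/4.
$$

Set $n=1/(2\eta)$ and $L=n/15000$, and start the block at $u^0=(0,L)$. For $L\ge4$ we have $g(u^0)=(1,1)$, so $\omega(s^0)=\sqrt3$. The proof has four steps.

*Step 1: sharpness.* The origin is a fixed point, and $\|s^0\|\le2n$. Where $\tau(u)\ge-1$, the map $g$ is linear with determinant $1/4$ and norm at most one, so $\|g(u)\|\ge\|u\|/4$. Elsewhere, $\|g(u)\|\ge|\tilde x|=1$. On the slow block, including its second eigenspace, the residual is at least $1/n$ times the norm.

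Hence the origin is the only fixed point, and $\omega(s)\ge\|s\|/(2n)$ on $\mathcal B_0$.

*Step 2: the fast block settles, whichever member wins.* We have

$$
\langle g(u),Fu\rangle=\tilde x\,(4\tau(u)-2\tilde x)\ge2\min\{\tau(u)^2,|\tau(u)|\}.
$$

For $a\in[1,2]$, it follows that

$$
\|T_au\|^2\le\|u\|^2-4\min\{\tau(u)^2,|\tau(u)|\}.
$$

Moreover, $\tau(T_au)=\tau(u)-ax/4$. If $M$ is the larger of $|\tau(u)|$ and $|\tau(T_au)|$, then $|x|\le8M$ and $|v|\le12M$, so $\|u\|\le15M$. With $\delta=1/120$, we obtain

$$
\|T_{a'}T_au\|\le\|u\|-\delta\min\{\|u\|,1\}\qquad\text{for all }a,a'\in[1,2].\tag{7}
$$

All iterates of this block have norm at most $L$, so a Halpern update differs from $T$ by at most $2L/(k+2)$. For $k\ge960L$, we therefore have

$$
\|u^{k+2}\|\le\|u^k\|-\delta\min\{\|u^k\|,1\}+\delta/2.
$$

The norm thus decreases by $\delta/2$ every two iterations until it is at most one, and it then stays at most one. For large $n$, this gives $\|u^k\|\le1$ for all $k\ge1450L$.

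*Step 3: the plain member wins.* On the ball $\|u\|\le2$, the operator $T$ coincides with the matrix

$$
Q=\frac12\begin{bmatrix}-1&-1\\1&1\end{bmatrix},\qquad Q^2=0,\qquad\|Q\|=1.
$$

Consider a check $k$ with $k-K\ge1450L$. The plain member stays in the unit ball. By induction with (6), the Halpern member stays within norm $1+2/1450$. Since $K\ge2$, formula (6) gives $(k+1)u_{\mathrm H}=(I+Q)u^0$. The residual of the Halpern member on the fast block is therefore exactly

$$
\mu_k=\frac12\|(I-Q)u_{\mathrm H}\|=\frac{L}{2(k+1)}.
$$

Assume that $k+K+1\le n^2$. By Lemma A.1(a), the winner of this check has squared residual at most $\mu_k^2+6K/(k+1)$ on the fast block.

In the linear region, $T_\alpha$ commutes with $g$, and (7) gives $\|T_\alpha^K\|\le1-\delta$. At the next check $k'=k+K$, the squared residual of the plain member on the fast block is thus at most

$$
(1-\delta)^2\mu_k^2+\frac{6K}{k+1}\le(1-\delta)\mu_{k'}^2+\frac{7K}{k'+1},
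$$

where the inequality holds for large $n$. By Lemma A.1(a) again, the plain member wins at $k'$ if $\delta\mu_{k'}^2>13K/(k'+1)$. This is the condition $k'+1<\delta L^2/(52K)$.

*Step 4: the slow block makes little progress.* By Step 3, for large $n$ every update of the winning sequence between iteration $1500L=n/10$ and iteration $\delta L^2/(60K)$ is a plain update.

Each earlier update increases $|\zeta-\zeta^0|$ by at most $2$, so $|\zeta|\ge4n/5$ up to iteration $n/10$. The plain updates then multiply $|\zeta|$ by at least $1-L^2/n^2>0.9$ in total. Hence the residual stays above $0.7>\sqrt3/4$ for all $k\le\delta L^2/(60K)$. Since $L=1/(30000\,\eta)$, this proves the theorem. ∎

### A.3 Proof of Theorem 3.3

Let $m\le n^2/(2K)$ be a positive integer, and set

$$
\theta^2=\frac{640K^2}{(\alpha-1)^3n^2}.
$$

We add to the slow block $m$ variables $x_j\ge0$ with cost $\sqrt2\,\theta$, which appear in no row of $A$. In the coordinate $\xi=\sqrt2\,x_j/\theta$, such a variable has norm $\theta|\xi|$ and residual $\theta\,|\min\{\xi,1\}|$, and

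$$
F\xi=(\xi-1)_+,\qquad T\xi=|\xi-1|-1\ge\max\{-1,\ \xi-2\}.
$$

For $\xi\ge1$, a plain update subtracts $\alpha$ and a restart subtracts $1$. The point $\xi=0$ is fixed.

*Step 1: the initial iterate.* Number the checks of the whole run $1,2,\dots$. Consider the hypothetical run in which the plain member always wins, and variable $j$ has residual $\theta$ before check $j$ and residual zero from check $j$ on. Given the earlier restarts, this description fixes every residual. The restart rule therefore determines, recursively, the checks at which this run restarts.

Let $N_j$ be the number of its restarts before check $j$. We start variable $j$ at

$$
\xi_j=\alpha Kj+N_j\le3Kj.
$$

As long as the plain member wins, variable $j$ is at least $\alpha$ before check $j$ and equals zero from check $j$ on. The actual run then agrees with the hypothetical one.

*Step 2: the plain member wins checks $1,\dots,m$.* Suppose that it has won all checks before check $j$, and let $k$ be the counter at check $j$. We compare the members on each added variable, writing $\xi^0$ for its value at the current anchor.

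For a variable with index greater than $j$, the Halpern member satisfies $\xi\ge\xi^0-\alpha l$ at counter $l$. Indeed, equality holds at $l=k-K$, and one update gives at least

$$
\xi^0-\frac{(l+1)(\alpha l+2)}{l+2}\ge\xi^0-\alpha(l+1).
$$

Both members therefore have residual $\theta$ on this variable.

On the variables with index at most $j$, the plain member has residual zero. Consider the indices $j-i$ with $0\le iK\le(\alpha-1)k/4$. There are more than $(\alpha-1)k/(4K)$ of them, and each has

$$
\xi^0=\alpha(k-iK)\ge k+(\alpha-1)k/2.
$$

Since $T\xi\ge-1$, the last Halpern update leaves such a variable at

$$
\xi\ge\frac{\xi^0-k}{k+1}\ge\frac{\alpha-1}{4}.
$$

On the added variables, the squared residual of the Halpern member thus exceeds that of the plain member by more than

$$
\frac{\theta^2(\alpha-1)^3k}{64K}=\frac{10Kk}{n^2}.
$$

By Lemma A.1(b), the plain member wins check $j$.

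*Step 3: the lower bounds.* The first $mK$ iterations involve at most $m$ restarts. Throughout them, the residual of the slow block is at least $(1-1/n^2)^{mK}\ge1/2$.

For (b), take $m=\lceil n^{4/3}\rceil$. Then $D^2\le n^2+9K^2\theta^2m^3=O(n^2)$.

For (a), take $m=\lfloor1/(100\theta^2)\rfloor$, which is of order $n^2$ and at most $n^2/(2K)$.

*Step 4: Halpern iteration alone in case (a).* Every added variable stays at least $-1$, so together these variables have residual at most $\theta\sqrt m\le1/10$. By Lemma 2.1, the slow block has residual at most $n/(k+1)$ at counter $k$. Hence $\omega<1/4$ as soon as the counter reaches $5n$.

The residual of a Halpern iterate never exceeds that of its anchor. To see this, note that $\|s^k-s^0\|\le k\,\omega(s^0)$ by induction, and that $V_k\le0$ gives $k\,\omega(s^k)\le\|s^k-s^0\|$. By (4), the residuals of the anchors are then nonincreasing.

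The first anchor has residual at most $1.01$, so at most six restarts by decay occur before the residual reaches $1/4$. Until then the counter is below $5n+K$, so a long-inner-loop restart can only occur during the first $25n+5K+5$ iterations. The total is $O(n)$. ∎

## B Hard instance for the complete ensemble

This appendix proves Theorem 4.1. We construct a convex function whose gradient norm has a shallow dip near the origin. A chain of the kind used by Nesterov [13] reveals at most one new direction at each visit to the dip. A sequence of penalties with doubling slopes makes every point closer to the minimizer look worse, until directions outside the chain are known.

### B.1 The function

Set

$$
\varepsilon=\frac1{100N^2},\qquad \delta=\frac{\varepsilon}{10N^2},\qquad J=\lceil\log_2(200N^5)\rceil,\qquad a_j=2^{j-J-1}.
$$

Let $\Psi$ be a function on $\mathbf R$ whose derivative is the projection onto $[0,\varepsilon]$. For $v=(t,w,\nu)\in\mathbf R\times\mathbf R^N\times\mathbf R^J$, define

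$$
\begin{aligned}
f_0(v)={}&-t+\Psi(4\varepsilon t-w_1)+\frac12(\delta t-w_1)^2+\frac12\sum_{i=1}^{N-1}(w_i-w_{i+1})^2\\
&+\frac12\sum_{j=1}^J\big(a_j(t-4j)-\nu_j\big)_+^2+\frac12(t-4J-4)_+^2.
\end{aligned}
$$

Let $t^\circ=4J+20\le60N^2$, let $v^\circ=(t^\circ,0,0)$, and let $r=-\nabla_{(w,\nu)}f_0(v^\circ)$. The nonzero entries of $r$ are $\varepsilon+\delta t^\circ\le7\varepsilon$ in position $w_1$ and $a_j(t^\circ-4j)$ in position $\nu_j$. We set

$$
f(v)=f_0(v)+\frac12\Big(t-4J-10+\frac{r^T(w,\nu)}{10}\Big)_+^2.\tag{8}
$$

At both $v^\circ$ and the origin, $\nabla f$ is a nonzero multiple of the first coordinate vector.

We use three bounds, obtained by summing over $i=J-j\ge0$:

$$
\sum_i\frac{(20+4i)^2}{4^{i+1}}<155,\qquad\sum_i\frac{(20+4i)(5+4i)}{4^{i+1}}<48,\qquad\sum_i\frac{(5+4i)^2}{4^{i+1}}<16.\tag{9}
$$

**A minimizer.** Let $\kappa=1-(4\varepsilon-\delta)\varepsilon\in[0.999,1]$, and define $v^\star$ by

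$$
t^\star=4J+4+\kappa,\qquad w_i^\star=\varepsilon+\delta t^\star,\qquad \nu_j^\star=a_j(t^\star-4j).
$$

Substitution gives $\nabla f_0(v^\star)=0$. By the second bound in (9), the last term of (8) vanishes near $v^\star$, so $v^\star$ minimizes $f$. By the third bound, $\|v^\circ-v^\star\|\le17$ and $\|v^\star\|\le4J+10$.

**The QP.** The gradient has the form

$$
\nabla f(v)=-e_t+B^T\,\Pi_{\mathcal Y}(Bv-d),
$$

where $e_t$ is the first coordinate vector, $\mathcal Y$ is a box, $d$ is a vector, and $B$ has one row for each nonlinear summand. The six groups of rows, in the order in which they appear, have squared operator norms at most $1.01$, $1.01$, $4$, $4/3$, $1$, and $2.6$. Hence $\|B\|^2\le12$. Define

$$
A=-B^T/4,\qquad P=I-A^TA,\qquad b=-e_t/16,\qquad q=2A^Tb+d/4,\qquad \mathcal X=\mathcal Y/4.
$$

Then $I/4\preceq P\preceq I$, and $R=I$ gives $W=0$. By (1), we have $\tilde x=\Pi_{\mathcal Y}(Bv-d)/4$, so the $v$-component of $g(s)$ equals $\nabla f(v)/16$. Since $W=0$, norms depend only on this component. Method (5) thus minimizes $\|\nabla f\|$ over the initial point plus the span of the past gradients.

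### B.2 Minimizing the gradient norm on a subspace

For $1\le k\le N+1$, define the subspace $\mathcal E_k=\{v\mid\nu=0,\ w_i=0\text{ for }i\ge k\}$, which has dimension $k$.

**Lemma B.1.** *For $1\le k\le N$, the function $\|\nabla f\|$ attains its minimum on $\mathcal E_k$. Every minimizer $v$ satisfies*

$$
\nabla f(v)\in\mathcal E_{k+1},\qquad \|\nabla f(v)\|>0.9,\qquad \|v\|\le2.
$$

*Proof.* The proof has four steps.

*Step 1: linear relations for the gradient.* For $v\in\mathcal E_k$, let $h=\Psi'(4\varepsilon t-w_1)\in[0,\varepsilon]$ and $\tau_j=(t-4j)_+$, and define

$$
\chi=\sum_ja_j^2\tau_j^2,\qquad \pi=\sum_ja_j^2\tau_j+(t-4J-4)_+.
$$

Let $z=(z_0,c)$, where $z_0=-\partial f_0/\partial t$ and $c_i=-\partial f_0/\partial w_i$ for $1\le i\le k$. The derivatives with respect to $w_i$ vanish for $i>k$, so $\|\nabla f_0\|^2=\|z\|^2+\chi$.

Summing along the chain gives

$$
w_i=\sum_{l=i+1}^k(l-i)\,c_l,\qquad \mathbf 1^Tc=h+\delta t-w_1.\tag{10}
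$$

With $\iota=(1,2,\dots,k)$, it follows that

$$
Gz=y,\qquad G=\begin{bmatrix}1&\delta\mathbf 1^T\\0&\iota^T\end{bmatrix},\qquad y=\begin{bmatrix}1-(4\varepsilon-\delta)h-\pi\\h+\delta t\end{bmatrix}.\tag{11}
$$

*Step 2: a reference point.* Let $\hat y=(\kappa,\varepsilon+\delta)$ be the value of $y$ for $t=1$ and $h=\varepsilon$. Set

$$
\lambda=(GG^T)^{-1}\hat y,\qquad \hat z=(\hat z_0,\hat c)=G^T\lambda,\qquad M=\|\iota\|^2\le N^3.
$$

We have $\delta\mathbf 1^T\iota\le\varepsilon/10$ and $M\le\det(GG^T)\le(1+k\delta^2)M$, where $k\delta^2\le10^{-6}$. Cramer's rule then gives

$$
0.99\le\lambda_1\le1,\qquad 0.8\,\varepsilon\le M\lambda_2\le1.2\,\varepsilon.
$$

In particular, $\hat c>0$ and $\|\hat z\|^2=\lambda^T\hat y<2$.

Consider the point of $\mathcal E_k$ with $t=1$ and with $w$ obtained from $\hat c$ by the first formula in (10). It has $w_1\le\iota^T\hat c=\varepsilon+\delta$, so $h=\varepsilon$. Its entries $c_2,\dots,c_k$ agree with those of $\hat c$, and (11) then forces $z=\hat z$. At this point, $\|\nabla f\|=\|\hat z\|$.

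For any point of $\mathcal E_k$, we have $\|z\|^2=\|\hat z\|^2+2\lambda^T(y-\hat y)+\|z-\hat z\|^2$. Since $\lambda_1(4\varepsilon-\delta)-\lambda_2\ge2\varepsilon$, this yields

$$
\|\nabla f_0\|^2\ge\|\hat z\|^2+\|z-\hat z\|^2+4\varepsilon(\varepsilon-h)+2\lambda_2\delta(t-1)+\chi-2\pi.\tag{12}
$$

From now on, let $v\in\mathcal E_k$ be any point with $\|\nabla f(v)\|\le\|\hat z\|$.

*Step 3: this point has $t<4$.* The last term of (8) does not involve $w_2,\dots,w_N$, so (10) gives $|w_1|\le2N^{3/2}$. If that term were positive, we would have $t>4J+9$, and then $\partial f/\partial t\ge4-\delta|w_1|>2$. This is impossible, so $\nabla f(v)=\nabla f_0(v)$.

If $t\ge4J+4$, then $\chi\ge16a_J^2=4>\|\hat z\|^2$, which is also impossible.

Suppose that $4j\le t<4j+4$ with $1\le j\le J$. Then

$$
\chi-2\pi=\sum_{i\le j}a_i^2\tau_i(\tau_i-2).
$$

The term $i=j$ is at least $-a_j^2$, and each earlier term is at least $8a_i^2$. Since $a_j^2=4a_{j-1}^2$ for $j\ge2$, the sum is at least $-a_1^2$. On the other hand,

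$$
2\lambda_2\delta(t-1)\ge6\lambda_2\delta\ge4.8\cdot10^{-5}N^{-9}>2.5\cdot10^{-5}N^{-10}\ge a_1^2.
$$

This contradicts (12). Hence $t<4$, so $\chi=\pi=0$ and $\nabla f(v)\in\mathcal E_{k+1}$.

*Step 4: size of the point and of its gradient.* Let $e=\|z-\hat z\|$. The second row of (11) gives $\delta(1-t)\le\iota^T(\hat c-c)\le\sqrt M\,e$. With (12), we obtain

$$
e^2+4\varepsilon(\varepsilon-h)\le2\lambda_2\delta(1-t)\le2\lambda_2\sqrt M\,e.
$$

This implies

$$
t\le1,\qquad \sqrt M\,e\le2.4\,\varepsilon,\qquad 4\varepsilon(\varepsilon-h)\le\lambda_2^2M\le1.44\,\varepsilon^2.
$$

By (10), $|w_i|\le\iota^T\hat c+\sqrt M\,e\le3.5\,\varepsilon$ for all $i$. The last inequality above gives $h>0$, so $4\varepsilon t>w_1$ and $t>-1$. Hence $\|v\|\le2$. Finally, $\|\nabla f(v)\|\ge z_0\ge\lambda_1-e>0.9$.

The set of points considered in Steps 3 and 4 is thus nonempty and compact, so the minimum is attained. ∎

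*Proof of Theorem 4.1.* Start at $v^\circ$ for (a) and at the origin for (b). In both cases the first search set in (5) is $\mathcal E_1$.

If a search set is $\mathcal E_j$ with $j\le N$, then Lemma B.1 shows that the next one is $\mathcal E_j$ or $\mathcal E_{j+1}$. For $1\le k\le N$, the iterate $v^k$ therefore minimizes $\|\nabla f\|$ over some $\mathcal E_j$ with $j\le k$. The lemma gives $\omega(s^k)>0.9/16>1/20$ and $\|v^k\|\le2$. Also $\omega(s^0)\ge\omega(s^1)$. The bounds on $D$ were shown in Appendix B.1. ∎
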